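\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\rk}{\operatorname{rk}}
\title{The complexity of one-pass algorithms with nearly minimal memory
for systems of linear equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Arithmetic algorithms are considered which read a system of $n$ linear
equations in $n$ unknowns over an integral domain once, equation by equation.
Memory is counted in ring elements. Such an algorithm needs at least $n^2/4$
cells. Malaschonok's one-pass method uses $n^2/4+O(n)$ cells and
$\Theta(n^3)$ operations.

We show that with $n^2/4+cn$ cells, for any fixed $c\ge3$, the least possible
number of operations is $\Theta(n^{5/2})$. The lower bound puts no restriction
on the intermediate results. The upper bound is attained inside the ring, for
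systems with nonzero corner minors. With $n^2/4+cn^{1+\beta}$ cells,
$0\le\beta<1$, the exact exponent is
$\max\{\omega,\ \omega(1,\beta,1)+(1-\beta)/2\}$, in terms of the exponents of
matrix multiplication. Over a finite field the bound $n^{5/2}$ holds even for
arbitrary operations, provided that the addresses written to do not depend on
the data.
\end{abstract}

\section{Introduction}

Some methods for linear systems take the equations one at a time and never
return to an earlier one. Over a field these include the methods of Purcell [2]
and Huard [3]. Over an integral domain there is the one-pass method of
Malaschonok, which has the smallest operation count of the four methods
compared in [1]. Memory is not discussed in [1], but the formulae show that for
a square system the method holds only about a quarter as many elements as the
matrix has. We ask how far its operation count can be lowered if the single
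pass and the small memory are kept and everything else may be changed.

Consider a system
\begin{equation}\label{sys}
Ax=a
\end{equation}
over an integral domain ${\bf R}$ with fraction field $K$. In the notation of
[1], $A^*=(a_{ij})$ is its extended $n\times m$ matrix, $\delta^k$ is the
corner minor of order $k$, and $\delta^k_{ij}$ is this minor with column $i$
replaced by column $j$. To solve (\ref{sys}) is to find the quotients
$\delta^n_{ij}/\delta^n$ for $i\le n<j$. A square system has $m=n+1$. We also
allow $m=n$, and then the task is to find the determinant $\delta^n$.
Throughout, $2\le n\le m\le 2n$. A memory cell holds one element, and each
arithmetic operation has unit cost. The model is defined in section 2.

We obtain the following evaluations. The upper bounds assume, as in [1], that
the corner minors are nonzero.

1. A one-pass algorithm needs at least $\lfloor m^2/4\rfloor$ cells. With
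$m^2/4+s$ cells, $m\le s\le m^2/200$, it performs at least
$m^3/(704\sqrt s)$ multiplications and divisions (Theorem \ref{lower}).

2. There is a one-pass algorithm with $m^2/4+2m$ cells and $O(m^{5/2})$
operations in which all divisions are exact in ${\bf R}$
(Theorem \ref{upper}). So the order $m^{5/2}$ is optimal.

3. If an algorithm stores no more than the method of [1] after {\it every}
equation, and $m>n$, it saves at most a factor $4+o(1)$ in multiplications and
divisions (Theorem \ref{cubic}).

4. With $m^2/4+cm^{1+\beta}$ cells, $c\ge2$, $0\le\beta<1$, the optimal
exponent is $\max\{\omega,\ \omega(1,\beta,1)+(1-\beta)/2\}$
(Theorem \ref{trade}).

5. Over a finite field, for $m>n$, the operation bound of item 1 holds for
the number of writes to memory. The values written may be computed in any way,
but the addresses must be fixed in advance (Theorem \ref{finite}).

As far as we know, the earlier one-pass methods with $m^2/4+O(m)$ cells are all
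cubic. The methods based on fast matrix multiplication [4], including the
fraction-free [5] and in-place [6] versions, hold the whole matrix. The cubic
lower bounds of Klyuev and Kokovkin-Shcherbak [7] and of Demmel [8] restrict
the way in which the results are formed. General time--space trade-offs such as
those of [9] give nothing beyond the input size when the memory is of order
$m^2$. Closest in spirit are the bounds of G\'al and Miltersen [10] for static
data structures with little spare memory, and those of Larsen, Nelson and
Nguyen [11] for non-adaptive streaming, which are at most logarithmic per
update. We know of no earlier superquadratic lower bound for the present
problem.

Several tools are borrowed. Derivatives were used to measure the information
passed between parts of a computation by Abelson [12], and the bound
$\lfloor m^2/4\rfloor$ is a dimension count of this standard kind. The passage
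from the second-order terms of a computation to a bilinear algorithm is due to
Strassen [13]. Our algorithm uses block forms of the fraction-free identities
[14], the recursion of [5], and the in-place products of Dumas and Grenet [15].
The main new point is Lemma \ref{block}: an algorithm whose memory is nearly
minimal after a group of equations must have done the work of a large matrix
product while reading that group.

\section{One-pass Algorithms}

A {\it one-pass algorithm with $S$ cells} is a straight-line program divided
into $n$ stages. The cells are initially zero. An instruction of stage $i$
writes $y+z$, $y-z$, $yz$ or $y/z$ into a cell. Each of $y,z$ is the content of
a cell, a constant from ${\bf R}$, or a coefficient $a_{ij}$ of the $i$-th
equation. We require the program to be correct when the $a_{ij}$ are
indeterminates and the computation takes place in $K(a_{ij})$. This means that
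it does not divide by zero, and that at the end each quotient
$\delta^n_{ij}/\delta^n$ is the content of a prescribed cell or the ratio of
two such contents. For $m=n$ the same is required of $\delta^n$.

Over an infinite domain, branching does not escape our lower bounds. Suppose
that a program has finitely many computation paths, chosen by any rule, and is
correct for all matrices over ${\bf R}$ with nonzero corner minors. These
matrices are Zariski dense, so some path is taken on a Zariski dense set. On
this path no divisor is the zero function, and the results agree with the
required rational functions on a dense set. Hence the path is a one-pass
algorithm in the above sense. Thus the worst-case lower bounds allow pivoting,
and any finite amount of extra memory for flags and indices.

A cell is {\it live} after stage $l$ if its content is used later, as an
operand or as a result, before being overwritten. Let $S_l\le S$ be the number
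of such cells. After $l$ equations the one-pass method of [1] keeps $\delta^l$
and the $\delta^l_{ij}$ with $i\le l<j$. For this method
\begin{equation}\label{profile}
S_l=l(m-l)+1=\frac{m^2}4-\Bigl(\frac m2-l\Bigr)^2+1 .
\end{equation}

We need some standard facts on matrix multiplication, see [17, Ch.~15] and
[18]. Let $\rk\langle x,y,z\rangle$ be the least number of products in a
bilinear algorithm for multiplying an $x\times y$ matrix by a $y\times z$
matrix. It is symmetric and monotone in $x,y,z$, and it is at least $xz$. Among
the fields of a given characteristic it is least for the algebraically closed
ones, and it is the same for all of those. For $0\le\gamma\le1$ the limit
$$
\omega(\gamma)=\omega(1,\gamma,1)=
\lim_{N\to\infty}\log_N\rk\langle N,\lceil N^\gamma\rceil,N\rangle
$$
exists and depends only on the characteristic. It is a continuous,
nondecreasing and convex function of $\gamma$. We have $\omega(0)=2$, and
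$\omega=\omega(1)<2.376$ in every characteristic [19]. Below, the
characteristic is that of ${\bf R}$.

\section{Block One-pass Algorithm}

By (\ref{profile}) the memory is nearly full only when $l$ is close to $m/2$.
We therefore read the equations in blocks whose length grows with the distance
from $m/2$.

Define $M^k_{ij}$ for $j>k$ as follows. For $i\le k$ it is $\delta^k_{ij}$. For
$i>k$ it is the minor on the rows $1,\ldots,k,i$ and the columns
$1,\ldots,k,j$. In particular $M^0=A^*$, and we put $\delta^0=1$. By
definition,
\begin{equation}\label{pivot}
\delta^{k+1}=M^k_{k+1,k+1},\qquad M^{k+1}_{k+1,j}=M^k_{k+1,j}\quad(j>k+1).
\end{equation}
For $k<l$ and $J=\{k+1,\ldots,l\}$ we have
\begin{equation}\label{step}
M^l_{ij}=\Bigl(\delta^lM^k_{ij}-\sum_{p\in J}M^k_{ip}M^l_{pj}\Bigr)
\Big/\delta^k,\qquad i\notin J,\quad j>l .
\end{equation}
Indeed, let $r^k_i$ be row $i$ of $A^*$ after $k$ steps of Gauss--Jordan
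elimination with the pivots scaled to 1. Its entries for $j>k$ are
$r^k_{ij}=M^k_{ij}/\delta^k$. For $i\notin J$ the difference $r^l_i-r^k_i$ is a
combination of the rows $r^l_p$, $p\in J$. In the columns $J$ these rows form a
unit matrix and $r^l_i$ vanishes. So
$r^l_i=r^k_i-\sum_{p\in J}r^k_{ip}r^l_p$, which is (\ref{step}).

To apply (\ref{step}) to a group of rows, we multiply an array $C$ by
$\delta^l$, subtract from it the product $PQ$ of two other arrays, and divide
it by $\delta^k$. The following lemma is proved in Appendix B.

\begin{lemma}\label{mult}
Fix $\tau>\omega$ and $\varepsilon>0$. Let $C,P,Q$ be matrices over ${\bf R}$
stored in disjoint cells. Let the three sizes of the product $PQ$, in some
order, be at most $b$, $p$, $m$, where $1\le b\le p\le m$. Then $C$ can be
replaced by $C-PQ$, with $P$ and $Q$ unchanged at the end, using $O(bm)$
further cells and only exact divisions by nonzero constants,

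{\rm (a)} in $O(mp\,b^{\tau-2})$ operations, or

{\rm (b)} in $O(m^{\omega(\gamma)+\varepsilon})$ operations, where
$\gamma=\log_mb$.

\noindent The implied constants do not depend on $b,p,m$.
\end{lemma}

Suppose that the memory holds $\delta^k$ and the rows $1,\ldots,k$ of $M^k$.
A {\it block step} of length $b$ leads to the same state for $l=k+b$. It has
three parts.

In the first part the equations $k+1,\ldots,l$ are copied into the memory. If
$k>0$, formula (\ref{step}) for the pair $(0,k)$ turns them into rows of $M^k$.
This takes one product with sizes $b,k,m-k$.

In the second part these rows are turned into rows of $M^l$, and
$\delta^{k+1},\ldots,\delta^l$ are found. For $b=1$ this is (\ref{pivot}).
For $b>1$ put $h=\lfloor(k+l)/2\rfloor$ and proceed as in [5]. Treat the rows
$k+1,\ldots,h$ recursively. Apply (\ref{step}) for the pair $(k,h)$ to the rows
$h+1,\ldots,l$, and treat these rows recursively. Then apply (\ref{step}) for
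the pair $(h,l)$ to the rows $k+1,\ldots,h$.

In the third part (\ref{step}) for the pair $(k,l)$ is applied to the rows
$1,\ldots,k$. This takes one product with sizes $k,b,m-l$. The cells of the
columns $j\le l$ are then released.

Every application of (\ref{step}) overwrites its array $C$, and the three
arrays involved are disjoint. By Lemma \ref{mult}, a block step uses at most
$k(m-k)+c_0bm$ cells for some constant $c_0\ge2$. For $b=1$ we multiply in the
classical way, and then $k(m-k)+m+3$ cells suffice.

Let $m\ge3$ and $2m\le s\le m^2$. Starting from $k=0$, we take block steps of
length
\begin{equation}\label{length}
b_k=\max\Bigl\{1,\ \Bigl\lfloor\frac{s+(m/2-k)^2}{c_0m}\Bigr\rfloor\Bigr\},
\end{equation}
and we shorten the last one so that it ends at $n$. Since
$k(m-k)=m^2/4-(m/2-k)^2$, at most $m^2/4+s$ cells are used. At the end the
memory holds $\delta^n$ and all $\delta^n_{ij}$, $j>n$.

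We now find the computing time. Fix $\tau>\omega$, so that $\tau>2$. By
Lemma \ref{mult}(a) the cost $t(b)$ of the second part satisfies
$$
t(b)\le t(\lfloor b/2\rfloor)+t(\lceil b/2\rceil)+O(mb^{\tau-1}).
$$
Hence $t(b)=O(mb^{\tau-1})$, and all the second parts together cost
$O(m^\tau)$.

For $u=2^js/m$, $j=0,1,\ldots$, say that the block starting at $k$ has
{\it class} $u$ if
$$
um\le s+(m/2-k)^2<2um .
$$
Only classes $u\le5m/4$ occur. In class $u$ we have $u/(2c_0)\le b_k<2u$ and
$|k-m/2|<\sqrt{2um}$. So the number of blocks of class $u$ is
\begin{equation}\label{count}
O\bigl(1+\sqrt{um}/u\bigr)=O\bigl(\sqrt{m/u}\,\bigr).
\end{equation}
By Lemma \ref{mult}(a) the first and third parts of such a block cost
$O(m^2u^{\tau-2})$. The total time is therefore
$$
O\Bigl(m^\tau+m^{5/2}\sum_u u^{\tau-5/2}\Bigr).
$$
For $\tau=2.4$ the sum is bounded by a convergent geometric series. Taking
$s=2m$, we obtain the following result.

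\begin{theorem}\label{upper}
For $m\ge3$ there is a one-pass algorithm with at most $m^2/4+2m$ cells which
computes $\delta^n$ and all $\delta^n_{ij}$, $i\le n<j$, in $O(m^{5/2})$
operations. On a matrix over ${\bf R}$ with nonzero corner minors all its
divisions are exact in ${\bf R}$.
\end{theorem}

\section{Evaluation from Below of the Number of Operations}

Now take an arbitrary one-pass algorithm. The following inequalities are proved
in Appendix A. In them, and in the next section, $\rk$ is taken over an
algebraically closed field.

\begin{lemma}\label{block}
Let $0\le k<l\le n$ and $l<m$. Put $b=l-k$, $d=m-l$ and $\sigma=S_l-ld$. Let
$T$ be the number of multiplications and divisions in the stages
$k+1,\ldots,l$. Then $\sigma\ge0$ and
\begin{equation}\label{dim}
T\ge d\,(l-\sigma/b).
\end{equation}
If $\sigma\le lb/4$, then also
\begin{equation}\label{rank}
2T\ge\rk\langle\lceil l/2\rceil,\lceil b/2\rceil,d\rangle .
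\end{equation}
\end{lemma}

\begin{theorem}\label{lower}
Every one-pass algorithm has at least $\lfloor m^2/4\rfloor$ cells. If it has
at most $m^2/4+s$ cells, where $m\le s\le m^2/200$, then it performs at least
$$
\frac{m^3}{704\sqrt s}
$$
multiplications and divisions.
\end{theorem}

\begin{proof}
The first statement is the inequality $\sigma\ge0$ for $l=\lfloor m/2\rfloor$.

Put $b=\lceil32s/m\rceil$. Then $b\le33s/m\le m/6$, and $\sqrt s\le m/14$. For
the integers $j$ with $0\le j\le(\sqrt s-1/2)/b$, consider the disjoint groups
of stages $k+1,\ldots,l$ given by
\begin{equation}\label{groups}
l=\lfloor m/2\rfloor-jb,\qquad k=l-b .
\end{equation}
There are at least $\sqrt s/(2b)\ge m/(66\sqrt s)$ groups. In each of them
$m/2-l\le\sqrt s$, and so
\begin{equation}\label{window}
\frac m4\le k<l\le\frac m2,\qquad
\sigma\le\frac{m^2}4+s-ld\le2s\le\frac{mb}{16}\le\frac{lb}4 .
\end{equation}
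By (\ref{dim}) each group contains at least $\frac34ld\ge\frac3{32}m^2$
multiplications and divisions. Multiplying by the number of groups gives the
bound.
\end{proof}

For $s=cm$ with a fixed $c\ge2$, Theorems \ref{upper} and \ref{lower} show that
the least number of operations is $\Theta(m^{5/2})$. This is true whether or
not additions are counted.

The block algorithm gains by using the cells which are idle far from the middle
of the pass. If this is forbidden, the method of [1] is optimal up to a small
constant.

\begin{theorem}\label{cubic}
Let $m>n$, and suppose that $S_l\le l(m-l)+\sigma_0$ for all $l$, where
$\sigma_0\ge1$. Then the number of multiplications and divisions is at least
$n^2m/2-n^3/3-O(\sigma_0n^2)$.
\end{theorem}

\begin{proof}
By (\ref{dim}) with $b=1$, this number is at least
$\sum_{l=1}^n(m-l)(l-\sigma_0)$.
\end{proof}

The method of [1] has $\sigma_0=1$. By the count given there, it performs
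$2n^2m-4n^3/3+O(n^2)$ multiplications and divisions. Asymptotically this is
four times the lower bound.

\section{Evaluation of the Algorithms with Larger Memory}

\begin{theorem}\label{trade}
Fix $0\le\beta<1$ and $c\ge2$. The least number of operations of a one-pass
algorithm with at most $m^2/4+cm^{1+\beta}$ cells is $m^{e(\beta)+o(1)}$, where
$$
e(\beta)=\max\Bigl\{\omega,\ \omega(\beta)+\frac{1-\beta}2\Bigr\}.
$$
The lower bound holds for multiplications and divisions alone. The upper bound
is attained with divisions that are exact in ${\bf R}$ when the corner minors
are nonzero.
\end{theorem}

\begin{proof}
Let $m$ be large. For the lower bound take any $s$ with
$cm^{1+\beta}\le s\le m^2/200$. By (\ref{window}), inequality (\ref{rank})
applies to all the groups (\ref{groups}). So the number of multiplications and
divisions is at least
$$
\frac m{132\sqrt s}\,
\rk\langle\lceil m/8\rceil,\lceil16s/m\rceil,\lceil m/2\rceil\rangle .
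$$
For $s=cm^{1+\beta}$ this is at least $m^{\omega(\beta)+(1-\beta)/2-o(1)}$. For
$s=m^2/200$ it is at least $m^{\omega-o(1)}$.

For the upper bound fix $\varepsilon>0$, and run the algorithm of section 3
with $s=2m^{1+\beta}$ and $\tau=\omega+\varepsilon$. The second parts of the
block steps cost $O(m^{\omega+\varepsilon})$ in all. In the first and third
parts use Lemma \ref{mult}(b). For a class $u$ define $\gamma\in[\beta,1]$ by
$m^\gamma=\min\{m,2u\}$. The blocks of this class have length at most
$m^\gamma$. By (\ref{count}) their first and third parts together cost
$$
O\bigl(m^{\omega(\gamma)+(1-\gamma)/2+\varepsilon}\bigr).
$$
The function $\omega(\gamma)+(1-\gamma)/2$ is convex, so its maximum on
$[\beta,1]$ is taken at an endpoint and equals $e(\beta)$. There are
$O(\log m)$ classes, and $\varepsilon$ is arbitrary.
\end{proof}

For small $\beta$ the exponent can be given as a number. Since $\omega<2.376$
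[19], and $\omega(\beta)=2$ for $\beta\le0.294$ [20], we have
\begin{equation}\label{explicit}
e(\beta)=(5-\beta)/2
\end{equation}
for $0\le\beta\le0.24$ in every characteristic. In characteristic zero, recent
preprints give $\omega\le9/4$ [21] and $\omega(1/2)=2$ [22]. With these two
results (\ref{explicit}) extends to $0\le\beta\le1/2$. They are used nowhere
else in this paper.

The table collects the bounds on multiplications and divisions for a square
system. In the first line only the leading terms are shown.

\bigskip
\centerline{\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
memory & necessary & sufficient\\
\hline
$S_l\le l(m-l)+1$ for every $l$ & $n^3/6$ & $2n^3/3$, by [1]\\
\hline
$S\le m^2/4+2m$ & $\Omega(n^{5/2})$ & $O(n^{5/2})$\\
\hline
$S\le m^2/4+2m^{1+\beta}$ & $n^{e(\beta)-o(1)}$ & $n^{e(\beta)+o(1)}$\\
\hline
\end{tabular}}

\section{Evaluation of the Algorithms in Finite Fields}

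Over a finite field ${\mathbb F}_q$ a program may be correct on all inputs
without being correct on indeterminates, and it may use operations which are
not arithmetic. We treat this case in a wider model. A {\it table algorithm}
has $S$ cells, each holding an element of ${\mathbb F}_q$, and a fixed sequence
of instructions divided into $n$ stages. An instruction of stage $i$ overwrites
one prescribed cell with an arbitrary function of the whole memory and of the
$i$-th equation. On the matrices with nonzero corner minors, the quotients
$\delta^n_{ij}/\delta^n$ must be functions of the final state of the memory.

\begin{theorem}\label{finite}
Let $m>n$ and $m\le s\le m^2/200$. Over any finite field, a table algorithm
with at most $m^2/4+s$ cells has at least $m^3/(704\sqrt s)$ instructions.
\end{theorem}

The algorithm of Theorem \ref{upper} is a table algorithm. So for $s=cm$,
$c\ge2$, the order $m^{5/2}$ is again exact, even over ${\mathbb F}_2$. The
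proof replaces derivatives by entropy, and its central step is an inequality of
Han's type [16].

\begin{proof}
Let $G^l=(\delta^l_{ij}/\delta^l)_{i\le l<j}$. We first show that the memory
after stage $l$ determines $G^l$. Write $G^l=(G'\,|\,G'')$, where $G''$ has
$m-n$ columns. Continue the input with the rows $(0\,|\,I_{n-l}\,|\,E)$, where
$E$ is any $(n-l)\times(m-n)$ matrix. The corner minors remain nonzero, and the
first $l$ rows of $G^n$ are $G''-G'E$. Thus the memory determines $G''-G'E$ for
every $E$. As $m>n$, it determines $G'$ and $G''$.

Fix a group (\ref{groups}), and put $d=m-l$ and $\sigma=S-ld$. The
inequalities (\ref{window}) hold for this $\sigma$ as well. Choose the first
$l$ equations uniformly among those with nonzero corner minors. Write
$G=G^k=(G_1\,|\,G_2)$, where $G_1$ has $b$ columns. Let $F$ consist of the last
$b$ rows of $G^l$. By (\ref{step}), the first $k$ rows of $G^l$ are $G_2-G_1F$.

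The first $k$ equations have the form $A_k(I\,|\,G)$, and the condition on
their minors concerns only $A_k$. So $G$ is uniform, and for the same reason
$G^l$ is uniform. When the next $b$ equations are reduced by the first $k$,
they become $(0\,|\,Q_1\,|\,Q_2)$. The remaining conditions concern only $Q_1$,
and $F=Q_1^{-1}Q_2$. So $F$ is uniform and independent of the first $k$
equations.

Let $w$ be the number of cells overwritten in the stages $k+1,\ldots,l$, and
let $U$ be the contents of the other cells. Then $U$ is a function of the first
$k$ equations. Let $H$ denote entropy to the base $q$. The memory after stage
$k$ determines $G$, so
\begin{equation}\label{ent1}
H(G\mid U)\le w .
\end{equation}
The memory $v$ after stage $l$ contains $U$ and determines $G^l$, so
\begin{equation}\label{ent2}
H(U\mid G^l)\le H(v\mid G^l)=H(v)-ld\le\sigma .
\end{equation}

For a fixed subspace $V\subseteq{\mathbb F}_q^{m-k}$, let $G_V$ be the
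restriction of the linear map $G$ to $V$. Put
$$
\psi(V)=H(U\mid G_V)-H(U\mid G)=H(U,G_V)-k\dim V-H(U\mid G).
$$
Then $\psi\ge0$. The variable $G_{V\cap V'}$ is a function of each of $G_V$ and
$G_{V'}$, and $G_{V+V'}$ is a function of the pair. By submodularity of entropy,
$\psi(V\cap V')+\psi(V+V')\le\psi(V)+\psi(V')$. Hence
\begin{equation}\label{subadd}
\psi(V\cap V')\le\psi(V)+\psi(V').
\end{equation}

For a $b\times d$ matrix $f$ put $V(f)=\{(-fy,y):y\in{\mathbb F}_q^d\}$. To
know $G_{V(f)}$ is to know $G_2-G_1f$. Since $F$ is uniform and independent of
$(U,G)$, the average of $H(U\mid G_{V(f)})$ over all $f$ equals $H(U\mid G^l)$.
By (\ref{ent2}), the average of $\psi(V(f))$ is at most $\sigma$.

Put $t=\lceil d/b\rceil$ and $E_0=0$. Choose $b\times d$ matrices
$E_1,\ldots,E_t$ whose kernels have zero intersection. Then
$\bigcap_{i=0}^tV(f+E_i)=0$ for every $f$. Apply (\ref{subadd}) and average
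over $f$. This gives $\psi(0)\le(t+1)\sigma$. On the other hand, by
(\ref{ent1}),
$$
\psi(0)=H(G)-H(G\mid U)\ge k(m-k)-w .
$$
Using (\ref{window}), we obtain
$$
w\ge k(m-k)-\Bigl(\frac db+2\Bigr)\sigma
\ge\frac{3m^2}{16}-\frac{3m^2}{64}-\frac{m^2}{50}\ge\frac{3m^2}{32}.
$$
There are at least $m/(66\sqrt s)$ groups, and the theorem follows.
\end{proof}

\section*{Conclusion}

With one pass and $m^2/4+O(m)$ cells, the cubic operation count of the one-pass
method can be lowered to the order $m^{5/2}$ and no further. The obstacle is a
stretch of about $\sqrt m$ equations in the middle of the pass, which cost on
the order of $m^2$ operations each on average. No progress in matrix
multiplication can change this exponent.

These evaluations count ring elements and ring operations. They do not take the
growth of the coefficients into account, and they exclude operations, such as
integer division with remainder, which let one cell stand for several. We have
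not settled the case of a fixed finite field with addresses that depend on the
data.

\section*{Appendix A: Foundation of the Lower Bound}

We prove Lemma \ref{block}. Run the algorithm on indeterminates. Let $B$ be the
matrix of the first $l$ rows of $A^*$, and let $L$ be the field generated over
$K$ by its entries. Let $v\in L^{S_l}$ be the contents of the cells which are
live after stage $l$. Put
$$
G=(\delta^l_{ij}/\delta^l)_{i\le l<j},\qquad
Z=\begin{pmatrix}-G\\ I_d\end{pmatrix}.
$$
The columns of $Z$ are a basis of the kernel of $B$.

Let ${\cal D}$ be the $L$-space of $K$-derivations of $L$. They act on vectors
and matrices entry by entry. In every characteristic, $D\mapsto DB$ is an
isomorphism of ${\cal D}$ onto $L^{l\times m}$.

\medskip\noindent{\it The memory determines the kernel.} We claim that for
$D\in{\cal D}$
\begin{equation}\label{det}
Dv=0\quad\Longrightarrow\quad(DB)Z=0 .
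\end{equation}
Let $B'$ consist of the remaining $n-l$ rows of $A^*$, and extend $D$ by
$DB'=0$. The results of the algorithm lie in the field generated over $K$ by
the entries of $v$ and $B'$. So $D$ annihilates them.

Suppose first that $m>n$. Let $Z'$ be the kernel basis of $A^*$ whose last
$m-n$ rows form a unit matrix. Its other entries are $-\delta^n_{ij}/\delta^n$,
so $DZ'=0$. From $BZ'=0$ we get $(DB)Z'=0$. If $l=n$, this is (\ref{det}).
Otherwise write $B'Z=E_0(I_{n-l}\,|\,E)$ with $E_0$ square. Then
$$
Z'=Z\begin{pmatrix}-E\\ I_{m-n}\end{pmatrix}.
$$
The entries of $B'Z$ are algebraically independent over $L$, and hence so are
those of $E_0$ and $E$. Write $(DB)Z=(Q_1\,|\,Q_2)$, where $Q_2$ has $m-n$
columns. This is a matrix over $L$, and $Q_2=Q_1E$. Therefore $Q_1=0$ and
$Q_2=0$.

Suppose now that $m=n$. Expand $\delta^n$ along the rows of $B$ by Laplace's
rule. The maximal minors of $B'$ are linearly independent over $L$. So
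$D\delta^n=0$ implies that $D$ annihilates every maximal minor of $B$. Hence
$DZ=0$ and $(DB)Z=-B(DZ)=0$. This proves (\ref{det}).

Both $D\mapsto Dv$ and $D\mapsto(DB)Z$ are $L$-linear. By (\ref{det}) there is
an $L$-linear map $\pi:L^{S_l}\to L^{l\times d}$ with
\begin{equation}\label{pi}
\pi(Dv)=(DB)Z\qquad\hbox{for all }D\in{\cal D}.
\end{equation}
The map $D\mapsto(DB)Z$ is onto, so $S_l\ge ld$, that is, $\sigma\ge0$. Its
kernel has codimension $ld$ and consists of the derivations with
$DB=\Lambda B$, $\Lambda\in L^{l\times l}$. The space
$$
{\cal Y}=\{Y\in{\cal D}:Yv=0\}
$$
has codimension at most $S_l$ in ${\cal D}$. So it is a subspace of codimension
at most $\sigma$ in this kernel. For $Y\in{\cal Y}$ write $YB=\Lambda B$, and
let $P(Y)$ consist of the last $b$ columns of $\Lambda$. The matrices $P(Y)$
form a subspace ${\cal P}\subseteq L^{l\times b}$ of codimension at most
$\sigma$.

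Let ${\cal X}\subseteq{\cal D}$ be the space of derivations which annihilate
the first $k$ rows of $B$. For $X\in{\cal X}$ the first $k$ rows of $(XB)Z$
vanish. Let $Q(X)$ consist of its last $b$ rows. The linear map
$Q:{\cal X}\to L^{b\times d}$ is onto.

\medskip\noindent{\it Second derivatives.} With $f\in L$ we associate the
$L$-bilinear form
$$
h_f(X,Y)=\sum_{\mu,\nu}
\frac{\partial^2f}{\partial a_\mu\,\partial a_\nu}\,(Xa_\mu)(Ya_\nu)
$$
on ${\cal X}\times{\cal Y}$, where $a_\mu$ and $a_\nu$ run over the entries of
$B$. This form is zero if $f$ is a constant or an entry of $B$. It is also zero
if $f$ depends only on the first $k$ rows, and so for every value stored after
stage $k$. Furthermore, $h_{f\pm g}=h_f\pm h_g$ and
$$
h_{fg}=f\,h_g+g\,h_f+q_{f,g},\qquad q_{f,g}(X,Y)=(Xf)(Yg)+(Xg)(Yf).
$$
The same identity, applied to $f=(f/g)g$, expresses $h_{f/g}$ as an $L$-linear
combination of $h_f$, $h_g$ and $q_{f/g,g}$. By induction on the instructions
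of the stages $k+1,\ldots,l$, every component of the vector
$h_v=(h_{v_1},\ldots,h_{v_{S_l}})$ lies in the $L$-span of $T$ bilinear forms
$q_1,\ldots,q_T$. Each $q_t$ has rank at most 2.

Now we compute $h_v$ in another way. Given $X\in{\cal X}$ and $Y\in{\cal Y}$,
let $W$ be the derivation with $WB=X(YB)$. Applying $X$ to
$Yf=\sum_\nu(\partial f/\partial a_\nu)\,Ya_\nu$ gives
$$
X(Yf)=h_f(X,Y)+Wf .
$$
Since $Yv=0$, we get $h_v(X,Y)=-Wv$. Using (\ref{pi}), $YB=\Lambda B$ and
$BZ=0$, we obtain
$$
-\pi\bigl(h_v(X,Y)\bigr)=(WB)Z=(X\Lambda)BZ+\Lambda(XB)Z=P(Y)\,Q(X).
$$
The map $\pi$ does not depend on $X$ and $Y$. Hence {\it every entry of the
product $P(Y)Q(X)$, as a bilinear form on ${\cal X}\times{\cal Y}$, lies in the
span of $q_1,\ldots,q_T$.}

\medskip\noindent{\it Proof of} (\ref{dim}). Let $V\subseteq L^l$ be the span
of the columns of all matrices in ${\cal P}$. Then ${\cal P}\subseteq V^b$, so
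$\dim V\ge l-\sigma/b$. Because $Q$ is onto, a combination
$\sum c_{ij}(P(Y)Q(X))_{ij}$ vanishes identically exactly when each of the $d$
columns of $(c_{ij})$ annihilates $V$. So the entries of the product span a
space of dimension $d\dim V$. This dimension is at most $T$.

\medskip\noindent{\it Proof of} (\ref{rank}). Let
${\cal P}_i\subseteq L^b$ be the space of $i$-th rows of those matrices in
${\cal P}$ whose first $i-1$ rows vanish. Then
$\sum_i\dim{\cal P}_i=\dim{\cal P}$, so the codimensions of the ${\cal P}_i$
add up to at most $\sigma\le lb/4$. Fewer than $l/2$ of them exceed $b/2$.
Hence there is a set $I$ of $\lceil l/2\rceil$ indices $i$ with
$\dim{\cal P}_i\ge b'=\lceil b/2\rceil$.

The field $L$ is infinite. So there is a $b\times b'$ matrix $\Gamma$ with
${\cal P}_i\Gamma=L^{b'}$ for all $i\in I$, since each of these conditions
holds on a nonempty Zariski open set. Consider the linear map which sends $Y$
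to the rows $I$ of $P(Y)\Gamma$. It is onto $L^{|I|\times b'}$, because these
rows can be adjusted in increasing order, each without changing the earlier
ones. Let $P'\mapsto Y(P')$ be a linear right inverse of this map. Choose also
a linear map $Q'\mapsto X(Q')$ on $L^{b'\times d}$ with $Q(X(Q'))=\Gamma Q'$.

After these substitutions the rows $I$ of $P(Y)Q(X)$ become the product $P'Q'$
of an arbitrary $|I|\times b'$ matrix by an arbitrary $b'\times d$ matrix. Its
entries lie in the span of $T$ bilinear forms of rank at most 2. This is a
bilinear algorithm with at most $2T$ products over $L$, and so also over the
algebraic closure of $L$. \qed

\section*{Appendix B: Foundation of the Block Algorithm}

We prove Lemma \ref{mult}. The first step is the method of Dumas and Grenet
[15], rescaled so that no constant has to be invertible in ${\bf R}$.

Fix a bilinear algorithm over the prime field, with $\rho$ nonzero terms, for a
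product whose sizes are $N,N',N$ in some order. Here $N\ge2$ and
$1\le N'\le N$, and necessarily $\rho\ge N^2$. After the denominators are
cleared it reads
$$
\kappa\,(PQ)_j=\sum_{t=1}^{\rho}z_{tj}
\Bigl(\sum_ix_{ti}P_i\Bigr)\Bigl(\sum_iy_{ti}Q_i\Bigr),
$$
with constants in ${\bf R}$ and $\kappa\ne0$. The indices $i,j$ number the
entries of the matrices, and the identity stays true when the entries are
blocks.

For the sizes $N^h,N'^h,N^h$ and a constant $\lambda$, we define a procedure
$\Pi_h(\lambda)$ which adds $\lambda\kappa^hPQ$ to $C$ and restores $P$ and
$Q$. For $h=0$ it is immediate. For $h>0$, treat $t=1,\ldots,\rho$ in turn. For
each $t$ number the blocks so that $x_{t1},y_{t1},z_{t1}\ne0$, and do the
following.

1. Replace $P_1$ by $\sum_ix_{ti}P_i$, and $Q_1$ by $\sum_iy_{ti}Q_i$.

2. For $j\ne1$ replace $C_j$ by $z_{t1}C_j-z_{tj}C_1$.

3. Apply $\Pi_{h-1}(\lambda z_{t1})$ to $C_1,P_1,Q_1$.

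4. For $j\ne1$ replace $C_j$ by $(C_j+z_{tj}C_1)/z_{t1}$.

5. Undo step 1, dividing by $x_{t1}$ and $y_{t1}$.

\noindent
These steps add $\lambda\kappa^{h-1}z_{tj}$ times the $t$-th product to every
$C_j$. So the procedure is correct and its divisions are exact. It uses $O(1)$
further cells. Its cost satisfies $t_h\le\rho t_{h-1}+O(N^{2h})$, which gives
$t_h=O((h+1)\rho^h)$. To obtain $C-PQ$, multiply $C$ by $\kappa^h$, apply
$\Pi_h(-1)$, and divide by $\kappa^h$.

\medskip\noindent{\it Proof of} (a). Choose $N'=N$ and an algorithm with
$\rho<N^\tau$. Choose $h$ with $b\le N^h<Nb$. Cut the product into $O(mp/b^2)$
products with all sizes at most $N^h$. For each of them copy the three blocks
into $O(b^2)$ free cells, pad them with zeros, apply the procedure, and copy
the block of $C$ back. Each costs $O((h+1)\rho^h)=O(b^\tau)$ operations.

\medskip\noindent{\it Proof of} (b). Over the prime field, the functions
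$\log_N\rk\langle N,\lceil N^\gamma\rceil,N\rangle$ are monotone in $\gamma$
and have a continuous limit. So they converge uniformly on $[0,1]$. Fix $N$
such that $\log_N2\le\varepsilon/3$ and
$$
\rk\langle N,\lceil N^\gamma\rceil,N\rangle\le
N^{\omega(\gamma)+\varepsilon/3}\qquad\hbox{for all }\gamma\in[0,1].
$$
For $\gamma=\log_mb$ put $N'=\lfloor N^\gamma\rfloor\ge N^\gamma/2$, and take a
shortest algorithm for the sizes $N,N',N$ in the required order. Only finitely
many algorithms arise in this way, and
\begin{equation}\label{ratio}
1\le\frac\rho{NN'}\le N^{\omega(\gamma)-1-\gamma+2\varepsilon/3}.
\end{equation}

Of the three index ranges of the product, fix one of length at most $b$ and
call it short. One of $C,P,Q$ does not involve the short range. Cut each of its
two ranges into intervals whose lengths are powers of $N$, with fewer than $N$
intervals of each length. Cut each resulting rectangle into squares whose side
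is its smaller side. This gives $O(m/N^h)$ squares of side $N^h$ for each $h$
with $N^h\le m$.

For a square of side $N^h$ we have $N'^h\le b$. Cut the short range into at
most $2b/N'^h$ pieces of length at most $N'^h$. For each piece, copy the
corresponding blocks of the other two matrices into free cells and pad them
with zeros. This takes at most $2bm$ cells. Apply the procedure, with the
square left in its own cells, and copy the block of $C$ back if it was moved.
The total cost is
$$
O\Bigl(\sum_{N^h\le m}\frac m{N^h}\cdot\frac b{N'^h}\,(h+1)\rho^h\Bigr).
$$
By (\ref{ratio}) and $mb=m^{1+\gamma}$, this is
$O(m^{\omega(\gamma)+2\varepsilon/3}\log^2m)
=O(m^{\omega(\gamma)+\varepsilon})$. \qed

\bigskip
\centerline{REFERENCES}
\bigskip
{\small\parindent=0pt\parskip=3pt

1. Malaschonok G.I., Algorithms for the solution of systems of linear equations
in commutative ring, in {\it Effective Methods in Algebraic Geometry}, Progress
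in Mathematics 94, Birkh\"auser (1991), 289--298; arXiv:1711.11471.

2. Purcell E.W., The vector method of solving simultaneous linear equations,
J. Math. and Phys. (1953), V.32, 180--183.

3. Huard P., La m\'ethode simplex sans inverse explicite, EDF Bull. Direction
\'Etudes Rech. S\'er. C (1979), N2, 79--98.

4. Strassen V., Gaussian elimination is not optimal, Numer. Math. (1969), V.13,
354--356.

5. Malaschonok G.I., Recursive method for the solution of systems of linear
equations, in Proc. 15th IMACS World Congress, Berlin (1997), V.1, 475--480.

6. Jeannerod C.-P., Pernet C., Storjohann A., Rank-profile revealing Gaussian
elimination and the CUP matrix decomposition, J. Symbolic Comput. (2013), V.56,
46--68.

7. Klyuev V.V., Kokovkin-Shcherbak N.I., Minimisation of the number of
arithmetic operations in the solution of linear algebraic systems of equations,
USSR Comput. Math. Math. Phys. (1965), V.5, N1, 25--43.

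8. Demmel J., An arithmetic complexity lower bound for computing rational
functions, with applications to linear algebra, Tech. Report UCB/EECS-2013-126
(2013).

9. Abrahamson K., Time-space tradeoffs for algebraic problems on general
sequential machines, J. Comput. System Sci. (1991), V.43, 269--289.

10. G\'al A., Miltersen P.B., The cell probe complexity of succinct data
structures, Theoret. Comput. Sci. (2007), V.379, 405--417.

11. Larsen K.G., Nelson J., Nguyen H.L., Time lower bounds for nonadaptive
turnstile streaming algorithms, Proc. STOC (2015); arXiv:1407.2151.

12. Abelson H., Lower bounds on information transfer in distributed
computations, J. ACM (1980), V.27, 384--392.

13. Strassen V., Vermeidung von Divisionen, J. Reine Angew. Math. (1973),
V.264, 184--202.

14. Bareiss E.H., Sylvester's identity and multistep integer-preserving
Gaussian elimination, Math. Comput. (1968), V.22, 565--578.

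15. Dumas J.-G., Grenet B., In-place accumulation of fast multiplication
formulae, Proc. ISSAC (2024); arXiv:2307.12712.

16. Han T.S., Nonnegative entropy measures of multivariate symmetric
correlations, Information and Control (1978), V.36, 133--156.

17. B\"urgisser P., Clausen M., Shokrollahi M.A., {\it Algebraic Complexity
Theory}, Springer (1997).

18. Lotti G., Romani F., On the asymptotic complexity of rectangular matrix
multiplication, Theoret. Comput. Sci. (1983), V.23, 171--185.

19. Coppersmith D., Winograd S., Matrix multiplication via arithmetic
progressions, J. Symbolic Comput. (1990), V.9, 251--280.

20. Coppersmith D., Rectangular matrix multiplication revisited, J. Complexity
(1997), V.13, 42--49.

21. OpenAI, An upper bound of 9/4 for the matrix multiplication exponent,
preprint (2026), github.com/openai/math.

22. Uzna\'nski P., Rectangular matrix multiplication from polynomial products,
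preprint (2026), arXiv:2610.10494.

}
\end{document}
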